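\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\pre}{\mathit{pre}}
\newcommand{\add}{\mathit{add}}
\newcommand{\del}{\mathit{del}}
\newcommand{\Obj}{\mathit{Obj}}
\newcommand{\minp}{\mathit{min\_pars}}
\newcommand{\kopt}{k_{\mathrm{opt}}}
\newcommand{\ksf}{k_{\mathrm{sf}}}

\title{Lower Bounds on the Number of Action Parameters\\ Learned from State Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When state traces record action names but no action parameters, a learner has to decide how many parameters each action gets. The L1 algorithm of Balyo et al.\ counts upwards from the largest number of objects changed in one transition. Its encoding disregards \emph{shadowing}, where an add effect restores a fact that the same ground action deletes. On the reported benchmarks, the first count always succeeded.

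We show, without complexity assumptions, that disregarding shadowing has a polynomial cost in the worst case, even if there is only one predicate and the first count equals the true number $k$ of parameters. For infinitely many $k$, there is a trace over one binary predicate on which every shadow-free STRIPS schema, and hence L1, needs $\Omega(k^{3/2}/\log^2k)$ parameters. For one predicate of fixed arity $r\ge4$, there are sets of transitions that need $\Omega(k^{\lfloor\sqrt r\rfloor}/\log k)$, so no polynomial bound covers all arities.

We also give upper bounds for a fixed set of untyped predicates, $q$ of which have the maximum arity $r\ge2$. If a shadow-free schema exists, then $O(k^r/\log k)$ parameters suffice; the exact exponent remains open. If shadowing is allowed and each transition changes at most $m$ objects, then the worst case over all explainable inputs is $(1+o(1))\,q\,m^r/\log_2m$ parameters.
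\end{abstract}

\section{Introduction}

A domain-independent planner works from a symbolic description of the available actions. In the STRIPS language, each action is a schema with a list of parameters. The length of this list matters, since a schema with $k$ parameters has $n^k$ ground instances over $n$ objects.

Domain model acquisition builds such schemas from observed behaviour. Most methods are told the parameters. \citet{balyo} removed this requirement with their algorithm L1, which reads only states and action names. For each name, L1 computes the largest number $\minp$ of objects that occur in the facts changed by one transition. It asks a SAT solver for a schema with that many parameters, and allows one more after each failure.

The practicality of this approach rests on the search stopping early, and Balyo et al.\ report two observations in its favour. First, the search never went beyond $\minp$ on their benchmarks, although they give an example where $\minp$ is one and two parameters are needed. Second, their encoding leaves out the possibility that a delete effect is \emph{shadowed} by an add effect bound to the same fact, and this never caused a failure. The omission looks harmless, because a shadowed delete can be removed from a ground action without changing its meaning. In a lifted action, however, the substitution decides which deletes are shadowed.

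In this paper, we study how far the two observations extend. We show that shadowing makes schemas polynomially more economical in parameters, already for one binary predicate (Theorem~\ref{thm:binary}), and that the degree of the polynomial is unbounded as the arity grows (Theorem~\ref{thm:arity}). In both constructions $\minp$ is the true number of parameters and every delete effect is a precondition. Completing the encoding would therefore make the search succeed at its first value. We then determine, including the leading constant, how many parameters even an optimal learner may need in terms of $\minp$, for fixed untyped predicates of maximum arity at least two (Theorem~\ref{thm:universal}).

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\log$ is the binary logarithm. All objects have the same type. A \emph{fact} is a predicate applied to objects from a finite nonempty set $\Obj$, and a \emph{$p$-fact} is a fact with predicate $p$. A \emph{state} is a set of facts.

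A \emph{schema} consists of a set $X$ of parameters and sets $\pre$, $\add$ and $\del$ of atoms over $X$. A \emph{substitution} is a map $\sigma\colon X\to\Obj$, which need not be injective. For a set $H$ of atoms or tuples over $X$, we write $H\sigma$ for its image.

A \emph{transition} is a pair $(S,S')$ of a before-state and an after-state. A schema \emph{explains} it by $\sigma$ if
\[
\pre\,\sigma\subseteq S\quad\text{and}\quad S'=(S\setminus\del\,\sigma)\cup\add\,\sigma .
\]
The explanation is \emph{shadow-free} if $\del\,\sigma\cap\add\,\sigma=\emptyset$.

Action names are processed separately, so a \emph{log} is a finite set of transitions with one common name, which we omit. A schema explains a log if it explains each transition by some substitution. A schema is \emph{shadow-free} for the log if all these explanations can be chosen shadow-free. Neither property is lost by dropping preconditions or by adding unused parameters.

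\section{Related Work}

The work closest to ours falls into three groups.

The first group learns lifted schemas from states. SAM \citep{sam} is given the parameters of each executed action. SYNTH \citep{synth} and its extensions \citep{minimal} are given selected ones. L1 \citep{balyo} and DIAS \citep{dias} need none. DIAS and the basic version of SAM assume injective substitutions. Under this assumption, every explanation becomes shadow-free once the atoms of $\add$ are removed from $\del$, so our lower bounds also apply to such schemas. Balyo et al.\ prove that synthesis with a given number of parameters is at least as hard as graph isomorphism. Our question concerns the existence of a small schema, whatever time is spent on finding it. Apart from their example mentioned above, we know of no earlier lower bound on how far the search may go beyond $\minp$.

The second group covers graphs by complete bipartite graphs, or \emph{bicliques}. \citet{lupanov} showed that bicliques with $(1+o(1))n^2/\log n$ vertices in total suffice for any bipartite graph with $n$ vertices per side, and that this is optimal. \citet{krapivin} obtain sharp versions for general graphs and hypergraphs. Theorem~\ref{thm:universal} adapts Lupanov's decomposition, cutting it into pieces of one fixed shape, and uses the customary counting argument for the converse.

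Complementation is known to be expensive for such covers and for the more general rectifier networks \citep{katz,jukna,sergeev}. Our use of the complement of a union of random bicliques comes from this line of work. Its lower bounds do not transfer to schemas, however. The effects of a schema may form an arbitrary graph, so any single graph on $n$ vertices costs only $n$ parameters. A lower bound must show that no one graph serves many transitions.

The third group supplies tools for this step. Our sampling of parameters is a weighted form of cell sampling from data structure lower bounds \citep{ptw,larsen}. The random sets we use follow the product distribution for set disjointness of \citet{bfs}. Defeating all small universal structures with a random family is also the strategy of \citet{hatami}.

\section{The Number of Action Parameters}

We first define the quantities to be compared. We then prove the two lower bounds, and finally the bounds in terms of $\minp$.

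\subsection{Task}

With every log we associate three numbers:
\begin{itemize}
\item $\minp$, the largest number of objects occurring in the facts changed by one transition;
\item $\kopt$, the least number of parameters of a schema explaining the log;
\item $\ksf$, the least number of parameters of a shadow-free schema for the log.
\end{itemize}
A minimum over no schemas is $\infty$. Clearly $\minp\le\kopt\le\ksf$.

A schema without preconditions explains $(S,S')$ by $\sigma$ without shadowing if and only if
\begin{equation}\label{eq:sf}
S'\setminus S\subseteq\add\,\sigma\subseteq S',\qquad
S\setminus S'\subseteq\del\,\sigma,\qquad
\del\,\sigma\cap S'=\emptyset .
\end{equation}
These are the constraints that L1 encodes. Thus L1, as described by \citet{balyo}, returns a schema with $\ksf$ parameters, and does not stop if $\ksf=\infty$. The complete encoding, which they indicate in a footnote, replaces the last constraint by $\del\,\sigma\cap S'\subseteq\add\,\sigma$. With it, the same search stops at $\kopt$. The gap between $\ksf$ and $\kopt$ is therefore exactly the room for improving the parameter count of L1.

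We say that a predicate $p$ \emph{loses a fact} if some transition of the log makes a true $p$-fact false.

\begin{theorem}\label{thm:basic}
Let a log be explained by a schema with $k$ parameters and delete effects $\del$ of arity at most $r$. Then $\ksf$ is finite if and only if every predicate that loses a fact has a false fact in every after-state. In that case $\ksf\le k+r\,|\del|$.
\end{theorem}

\begin{proof}
``$\Rightarrow$'' If $p$ loses a fact, a shadow-free schema has a delete effect with predicate $p$. By \eqref{eq:sf}, its image is false in each after-state.

``$\Leftarrow$'' Keep the parameters and add effects. Drop the preconditions, and drop the delete effects whose predicates lose no fact. Replace each remaining delete effect $f$ by an atom $f'$ with the same predicate and distinct fresh parameters. Given a transition explained by $\sigma$, extend $\sigma$ so that $f'$ is mapped to $f\sigma$ if $f\sigma\notin S'$, and to some fact outside $S'$ otherwise. Then \eqref{eq:sf} holds.
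\end{proof}

\begin{example}
Let $\pre=\del=\{p_1(x),\dots,p_n(x)\}$ and $\add=\{p_1(y),\dots,p_n(y)\}$, and let the objects be $c,c',o_1,\dots,o_n$. The first transition leads from $\{p_i(c)\mid i\in[n]\}$ to $\{p_i(c')\mid i\in[n]\}$. The second uses $x,y\mapsto c$ and leaves unchanged the state in which only the facts $p_i(o_i)$ are false. Here $\minp=\kopt=2$. A shadow-free schema needs a delete effect for each $p_i$, and the second transition forces its parameter to be $o_i$. Hence $\ksf\ge n$. If the second transition instead takes place in the state where all facts are true, then $\ksf=\infty$.
\end{example}

The finite gap in this example comes from the growing number of predicates. From now on, the predicates are fixed.

\subsection{One Binary Predicate}

An action can delete a complete bipartite graph and restore a few bicliques inside it. A shadow-free schema must instead list the complement of these bicliques, and we show that it cannot do so cheaply.

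\begin{theorem}\label{thm:binary}
There is a constant $c>0$ such that the following holds for infinitely many $k$. Some schema with $k$ parameters over one binary predicate, with $\del=\pre$, has a trace of $k^3+1$ transitions for which
\[
\minp=\kopt=k\qquad\text{and}\qquad c\,\frac{k^{3/2}}{\log^2k}<\ksf<\infty .
\]
Moreover, a schema with at most $c\,k^{3/2}/\log^2k$ parameters explains at most $k^2$ of these transitions without shadowing.
\end{theorem}

\begin{proof}
Let $m$ be sufficiently large, and put
\[
D=\lceil1024\ln m\rceil,\quad \theta=\frac1{2D},\quad J=\frac1{\theta^2},\quad
b=\Bigl\lfloor\frac mD\Bigr\rfloor,\quad
K=\Bigl\lfloor\frac{m^{3/2}}{8\sqrt D}\Bigr\rfloor .
\]
Let $U$ and $V$ be disjoint sets of size $m$. We view subsets of $U\times V$ as bipartite graphs.

\medskip\noindent\emph{Step 1: Random patterns.}
A \emph{pattern} consists of sets $A_j\subseteq U$ and $B_j\subseteq V$ for $j\in[J]$. Its graph is
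\[
G=(U\times V)\setminus\bigcup_{j\in[J]}A_j\times B_j .
\]
In a \emph{random pattern}, each of these sets contains each eligible element independently with probability $\theta$. A pattern is \emph{good} if $|G|\ge m^2/8$ and all $A_j$ and $B_j$ have between $1$ and $b$ elements.

The expectation of $|G|$ is $(1-1/J)^Jm^2\ge m^2/4$. As $|G|\le m^2$, we have $|G|\ge m^2/8$ with probability at least $1/8$. By the Chernoff bound, the probability that one of the $2J$ sets is empty or has more than $2\theta m=m/D$ elements is at most $2J(e^{-\theta m}+e^{-\theta m/3})=o(1)$. So a random pattern is good with probability at least $1/10$.

We claim that every fixed graph $F\subseteq U\times V$ of maximum degree at most $D$ satisfies
\begin{equation}\label{eq:janson}
\Pr[F\subseteq G]\le e^{-|F|/2}.
\end{equation}
We use Janson's inequality \citep[Theorem~8.1.1]{alon}. It concerns a random set whose elements are chosen independently, and a finite family of fixed sets. Let $\mu$ be the expected number of members of the family contained in the random set. Let $\Delta$ be the expected number of unordered pairs of distinct intersecting members that are both contained in it. Then the probability that no member is contained in it is at most $e^{-\mu+\Delta}$.

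Apply this to the random set $A_j\cup B_j$ and the edges of $F$. Here $\mu=|F|\theta^2$. At most $|F|D$ unordered pairs of edges share a vertex, so $\Delta\le|F|D\theta^3=\mu/2$. Thus $A_j\times B_j$ misses $F$ with probability at most $e^{-|F|\theta^2/2}$. Multiplying over the $J$ independent indices gives \eqref{eq:janson}.

\medskip\noindent\emph{Step 2: One parameter per object.}
Let $H\subseteq[K]^2$, which will be the set of argument pairs of the delete effects of a competing schema. We say that $H$ \emph{produces} $G$ if some map $\sigma$ from $[K]$ to a superset of $U\cup V$ satisfies
\[
H\sigma\cap(U\times V)=G .
\]
For a map $\tau\colon U\cup V\to[K]\cup\{\bot\}$, define
\[
F_\tau=\{(u,v)\in U\times V\mid(\tau(u),\tau(v))\in H\}.
\]
Call a graph \emph{rich} if it has maximum degree at most $D$ and at least $Dm/128$ edges. We claim that if $H$ produces $G$ and $|G|\ge m^2/8$, then for some $\tau$ the graph $F_\tau$ is contained in $G$ and has a rich subgraph.

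Fix $\sigma$ as above. For each $(u,v)\in G$, choose one \emph{witness} $(x,y)\in H$ with $\sigma(x)=u$ and $\sigma(y)=v$. Let $w_x$ be the number of witnesses containing $x$, divided by $m$. For each $o\in U\cup V$, the sum of $w_x$ over $x\in\sigma^{-1}(o)$ is the degree of $o$ in $G$ divided by $m$, and so is at most $1$.

Put $\eta=\sqrt{D/(4m)}$, and call a witness $(x,y)$ \emph{heavy} if $w_x,w_y\ge\eta$. At most $K\eta m\le m^2/16$ witnesses are not heavy, so at least $m^2/16$ are heavy. We make the following independent random choices.
\begin{itemize}
\item For each $o\in U\cup V$, set $\tau(o)=x$ with probability $w_x$ for $x\in\sigma^{-1}(o)$, and set $\tau(o)=\bot$ with the remaining probability.
\item Mark each heavy witness $(x,y)$ with probability $\eta^2/(w_xw_y)$.
\end{itemize}
Since $\sigma(\tau(o))=o$ whenever $\tau(o)\ne\bot$, we always have $F_\tau\subseteq G$. Let $F\subseteq F_\tau$ consist of the edges $(u,v)\in G$ whose witness is marked and equals $(\tau(u),\tau(v))$. An edge with a heavy witness lies in $F$ with probability exactly $\eta^2$.

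Condition on $(u,v)\in F$, and let $(x,y)$ be its witness. Another edge $(u,v')$ can lie in $F$ only if it has a heavy witness of the form $(x,y')$. It then does so with conditional probability
\[
w_{y'}\cdot\frac{\eta^2}{w_xw_{y'}}=\frac{\eta^2}{w_x}.
\]
There are at most $mw_x$ such witnesses. Hence the expected number of other edges of $F$ at $u$ is at most $m\eta^2=D/4$. By Markov's inequality, $u$ has degree greater than $D$ in $F$ with conditional probability at most $1/4$. The same holds for $v$.

Keep only those edges of $F$ whose two endpoints have degree at most $D$ in $F$. The expected number of edges kept is at least
\[
\frac{m^2}{16}\cdot\eta^2\cdot\frac12=\frac{Dm}{128}.
\]
Some outcome reaches this number, which proves the claim.

\medskip\noindent\emph{Step 3: Few patterns are produced.}
Fix $H$. There are $(K+1)^{2m}\le m^{3m}$ maps $\tau$. For each $\tau$ such that $F_\tau$ has a rich subgraph, fix one such subgraph. These choices do not depend on the pattern. By Step~2, if $H$ produces the graph $G$ of a good pattern, then $G$ contains one of the fixed subgraphs. By \eqref{eq:janson}, the graph of a random pattern contains one of them with probability at most
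\[
m^{3m}e^{-Dm/256}\le m^{-m}.
\]
Therefore $H$ produces the graph of a random pattern, conditioned on being good, with probability at most $10\,m^{-m}$.

Put $k=2m+2Jb=\Theta(m\log m)$. Draw $k^3$ good patterns independently from this conditional distribution, and let $G_1,\dots,G_{k^3}$ be their graphs. There are $2^{K^2}\le2^{m^3}$ sets $H$. The probability that some $H$ produces $G_t$ for at least $m^2$ indices $t$ is at most
\[
2^{m^3}\,(k^3)^{m^2}\,(10\,m^{-m})^{m^2}
=\bigl(10\,k^3\,(2/m)^m\bigr)^{m^2}<1 .
\]
We fix patterns for which no $H$ does so.

\medskip\noindent\emph{Step 4: The trace.}
The schema has parameters $x_i,y_i$ for $i\in[m]$, and $x'_{j,i},y'_{j,i}$ for $j\in[J]$ and $i\in[b]$. These are $k$ parameters. Let
\begin{align*}
\pre=\del&=\{p(x_i,y_l)\mid i,l\in[m]\},\\
\add&=\{p(x'_{j,i},y'_{j,l})\mid j\in[J],\ i,l\in[b]\}.
\end{align*}
The objects are disjoint copies $U_t\cup V_t$ of $U\cup V$ for $t\in[k^3]$, together with $k$ further objects. Let $\sigma_0$ map the parameters bijectively onto the latter. The initial state consists of $\pre\,\sigma_0$ and all facts $p(u,v)$ with $(u,v)\in U_t\times V_t$ for some $t$.

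Transition $0$ applies $\sigma_0$. All its effects change the state, so $k$ objects occur in changed facts. Transition $t\ge1$ uses the $t$-th pattern on the $t$-th copy. It maps the $x_i$ onto $U_t$ and the $y_i$ onto $V_t$. For each $j$, it maps the $x'_{j,i}$ onto $A_j$ and the $y'_{j,i}$ onto $B_j$, which is possible because the pattern is good. The preconditions hold, since no earlier transition touches this copy. The facts of $G_t$ become false, and all other facts over $U_t\times V_t$ stay true.

The schema explains the trace, so transition $0$ gives $\minp=\kopt=k$. No fact $p(o,o)$ is ever true, so $\ksf<\infty$ by Theorem~\ref{thm:basic}.

Finally, take any schema whose parameters are among $[K]$, and let $H$ be the set of argument pairs of its delete effects. If the schema explains transition $t\ge1$ without shadowing, then $H$ produces $G_t$ by \eqref{eq:sf}. By Step~3, this happens for fewer than $m^2$ indices $t$. Including transition $0$, at most $m^2\le k^2$ transitions are explained in this way. It remains to note that $K=\Theta(m^{3/2}/\sqrt{\log m})=\Theta(k^{3/2}/\log^2k)$.
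\end{proof}

The last assertion of the theorem also limits learners that choose the action names themselves, such as the algorithm L0 planned by \citet{balyo}. Even $k$ shadow-free schemas with at most $c\,k^{3/2}/\log^2k$ parameters each cannot jointly cover the trace.

\subsection{Higher Arities}

With more argument positions, the add effects can store a large table of relations, and the substitution can select which of them shadows the deletes. The next theorem also shows that, for fixed $r\ge4$, the bound of Theorem~\ref{thm:basic} is tight up to a factor $O(\log k)$ for a single predicate.

\begin{theorem}\label{thm:arity}
Let $r\ge4$, $d=\lfloor\sqrt r\rfloor$ and $k=(r-d+1)m+1$, where $m$ is sufficiently large. Some schema with $k$ parameters over one predicate of arity $r$, with $\del=\pre$ and $|\del|=m^d$, explains a log for which
\[
\minp=\kopt=k\qquad\text{and}\qquad\frac{m^d}{3\log k}<\ksf<\infty .
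\]
For fixed $r$, this gives $\ksf=\Omega(k^{\lfloor\sqrt r\rfloor}/\log k)$.
\end{theorem}

\begin{proof}
Put $s=r-d$. A \emph{table} assigns to each $v\in[m]^s$ a nonempty proper subset $F_v$ of $[m]^d$. The number of tables is
\[
(2^{m^d}-2)^{m^s}\ge2^{(m^d-1)m^s}\ge2^{3m^r/4}.
\]
Given a table, we take parameters $z$, $x_i$ and $y_{j,i}$ for $i\in[m]$ and $j\in[s]$, and define
\begin{align*}
\pre=\del&=\{p(x_{u_1},\dots,x_{u_d},z,\dots,z)\mid u\in[m]^d\},\\
\add&=\{p(x_{u_1},\dots,x_{u_d},y_{1,v_1},\dots,y_{s,v_s})\mid v\in[m]^s,\ u\in[m]^d\setminus F_v\}.
\end{align*}
Let $\Obj=[k]$, and let $S^*$ be the state containing all facts.

For $v\in[m]^s$, consider the substitution with $x_i\mapsto i$ and $z\mapsto1$ that sends $y_{j,i}$ to $1$ if $i=v_j$ and to $2$ otherwise. It deletes all facts $p(u,1,\dots,1)$ with $u\in[m]^d$. The last $s$ arguments of an add effect all become $1$ exactly if the effect has index $v$. Hence the schema explains the transition
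\[
R_v=\bigl(S^*,\ S^*\setminus\{p(u,1,\dots,1)\mid u\in F_v\}\bigr).
\]
The log consists of all $R_v$ and the transition $(\pre\,\sigma_0,\add\,\sigma_0)$ for a bijective substitution $\sigma_0$. Every effect changes the state in this last transition. Every parameter occurs in an effect, because the sets $F_v$ are proper. Thus $\minp=\kopt=k$. Every after-state has a false fact, because the sets $F_v$ are nonempty and $\add\,\sigma_0$ misses $\pre\,\sigma_0$. So $\ksf<\infty$ by Theorem~\ref{thm:basic}.

Let $K=\lfloor m^d/(3\log k)\rfloor$, and suppose that a schema with parameters $[K]$ explains each $R_v$ by some $\sigma_v$ without shadowing. All facts are true before $R_v$. By \eqref{eq:sf}, the image of the delete effects under $\sigma_v$ is therefore exactly $\{p(u,1,\dots,1)\mid u\in F_v\}$. Let $H\subseteq[K]^d$ consist of the tuples formed by the first $d$ arguments of the delete effects. Then $F_v=H\sigma_v$ for every $v$.

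The table is thus determined by $H$ and the $m^s$ substitutions. We have $K^d\le m^{d^2}/3\le m^r/3$ and $Km^s\log k\le m^r/3$. So the number of tables whose log has $\ksf\le K$ is at most
\[
2^{K^d}\,k^{Km^s}\le2^{2m^r/3}.
\]
This is less than the number of all tables, so some log has $\ksf\ge K+1$.
\end{proof}

\subsection{Universal Effects}

We now bound what the complete encoding can gain, and determine how far its search can still go beyond $\minp$.

\begin{theorem}\label{thm:universal}
Fix a finite set of predicates, $q$ of which have the maximum arity $r\ge2$, and let $\Lambda(m)=q\,m^r/\log m$. The following hold as $m\to\infty$.
\begin{enumerate}
\item The largest finite value of $\kopt$ among logs with $\minp\le m$ is $(1+o(1))\Lambda(m)$. This remains true for logs with at most $m^{r^2}$ transitions.
\item Every log with $\minp\le m$ and finite $\ksf$ has $\ksf\le\kopt+(1+o(1))\Lambda(m)$. In particular, a finite $\ksf$ is $O(k^r/\log k)$ if $\kopt\le k$.
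\end{enumerate}
\end{theorem}

\begin{proof}
Put $n=m+r$.

\medskip\noindent\emph{Step 1: A universal set of atoms.}
For each predicate $p$ of arity $\rho\ge1$, we construct a set $W_p$ of atoms such that every nonempty set of $p$-facts over at most $n$ objects equals $W_p\sigma$ for some $\sigma$. For $\rho=1$, take $W_p=\{p(x_1),\dots,p(x_n)\}$.

For $\rho\ge2$, put $h=\lfloor\log n-4\log\log n\rfloor$ and $g=\lceil\log^2n\rceil$. A \emph{block} has its own $\rho-2+h+g$ parameters and consists of the atoms
\[
p(z_1,\dots,z_{\rho-2},x_i,y_j),\qquad i\in[h],\ j\in[g].
\]
A substitution can map its argument tuples onto any product $\{\vec o\}\times A\times B$ with $1\le|A|\le h$ and $1\le|B|\le g$. Let $W_p$ be the union of
\[
L=n^{\rho-2}\,\lceil n/h\rceil\,\bigl(\lceil n/g\rceil+2^h\bigr)
\]
blocks. Since $2^h=o(n/g)$ and $\rho+h=o(g)$, it has $(1+o(1))n^\rho/\log n$ parameters.

Let $F$ be a nonempty set of $p$-facts over a set $M$ of at most $n$ objects. Following Lupanov, split $M$ into at most $\lceil n/h\rceil$ groups of size at most $h$. For each $\vec o\in M^{\rho-2}$ and each group $Q$, classify the objects $v\in M$ by the set
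\[
A=\{u\in Q\mid p(\vec o,u,v)\in F\}.
\]
There are at most $2^h$ classes. Cut each class with $A\ne\emptyset$ into pieces $B$ of size $g$ and at most one smaller piece. This yields at most $n/g+2^h$ pieces for each pair $(\vec o,Q)$. The products $\{\vec o\}\times A\times B$ cover exactly the argument tuples of $F$, and there are at most $L$ of them. Map one block onto each product, and map all unused blocks onto one fact of $F$.

Altogether, the sets $W_p$ have $(1+o(1))\Lambda(m)$ parameters, because each predicate of arity below $r$ contributes $O(n^{r-1})$.

\medskip\noindent\emph{Step 2: The upper bounds.}
Let a log with $\minp\le m$ be explained by a schema $a$ with $\kopt$ parameters. We build a new schema without preconditions, using separate parameters for each predicate $p$. If $p$ is nullary, we copy its effects from $a$. Otherwise there are two cases.

Suppose that every after-state contains a $p$-fact. Use $W_p$ as add effects, and all $p$-atoms over $n$ further parameters as delete effects. For a transition $(S,S')$, let $M$ consist of the objects in changed facts and the arguments of one $p$-fact of $S'$. Then $|M|\le n$. Choose the substitution to delete all $p$-facts over $M$ and add those that lie in $S'$. No other $p$-fact changes in the transition.

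Suppose instead that some after-state contains no $p$-fact. Then $a$ has no add effect with predicate $p$, so no $p$-fact ever becomes true. If $p$ loses no fact, it needs no effects. Otherwise $a$ has a delete effect with predicate $p$. It is never shadowed, so every after-state has a false $p$-fact. Use $W_p$ as delete effects. For a transition $(S,S')$, let $M$ consist of the objects in changed facts and the arguments of one $p$-fact outside $S'$. Map $W_p$ onto the $p$-facts over $M$ that are outside $S'$.

The new schema explains the log with $(1+o(1))\Lambda(m)$ parameters, which is the upper bound in the first part.

For the second part, keep only the parameters and add effects of $a$. By Theorem~\ref{thm:basic}, each predicate $p$ that loses a fact has a false fact in every after-state. Give each such $p$ the delete effects $W_p$ on fresh parameters, mapped as in the second case, or the single delete effect $p$ if it is nullary. Then \eqref{eq:sf} holds. The final assertion follows from $\minp\le\kopt$.

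\medskip\noindent\emph{Step 3: The lower bound.}
Let $\Obj=[m]$. Consider the states that use only the $q$ predicates of arity $r$ and contain a fact of each. There are $(2^{m^r}-1)^q\ge2^{q(m^r-1)}$ of them. Each sequence $S_1,\dots,S_T$ of $T=m^{r^2}$ such states gives a log with transitions $(\emptyset,S_t)$. This log has $\minp\le m$, and it is explained by using the $q$ corresponding sets $W_p$ as add effects.

Let $K$ be the largest value of $\kopt$ among these logs. By Step~2, $K\le qm^r$ for large $m$. Each sequence is determined by a set of add effects over $K$ parameters and by $T$ substitutions. Hence
\[
Tq(m^r-1)\le qK^r+TK\log m\le Tq^{r+1}+TK\log m ,
\]
which gives $K\ge(1-o(1))\Lambda(m)$.
\end{proof}

Conditional and quantified effects do not lower the worst case over logs of unrestricted length. Take the log containing \emph{all} transitions considered in Step~3. In any language where a ground action has one outcome per state, it requires at least $2^{q(m^r-1)}$ ground actions. A schema with $K$ parameters has only $m^K$, so again $K\ge(1-o(1))\Lambda(m)$.

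\section{Limitations of the Bounds}

\subsubsection*{The exponent}
We have not determined the exact cost of excluding shadowing. Up to logarithmic factors, the worst finite $\ksf$ for one binary predicate lies between $\kopt^{3/2}$ and $\kopt^2$. For arity $r\ge4$, it lies between $\kopt^{\lfloor\sqrt r\rfloor}$ and $\kopt^r$.

\subsubsection*{Size of the examples}
The lower bounds are asymptotic, and their logs are obtained by probabilistic or counting arguments. With our constants, the bound of Theorem~\ref{thm:binary} exceeds $k$ only for actions far larger than those of the benchmarks. Theorem~\ref{thm:arity} uses states in which nearly all facts are true, and transitions taken from separate traces. The results are thus consistent with the experiments of \citet{balyo}.

\subsubsection*{Language features}
Our lower bounds are instances of the typed task with a single type, while our upper bounds are stated only for a single type. The proofs of Theorems~\ref{thm:binary} and~\ref{thm:arity} never inspect the preconditions of the competing schema, so negative preconditions and inequalities do not help it. They do rely on unconditional effects. With conditional effects, each delete can be guarded by the condition that its argument tuple differs from that of every add effect with the same predicate. This removes shadowing without new parameters.

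\section{Conclusion}

We have shown that applying deletes before adds gives lifted STRIPS actions an economy of parameters that shadow-free schemas cannot match. One binary predicate already forces a growth from $k$ to $\Omega(k^{3/2}/\log^2k)$ parameters on some traces, and no polynomial bounds the growth across all arities. On these inputs, encoding shadowed deletes would let L1 stop at its initial guess. In general even the complete encoding cannot stay near that guess: for fixed untyped predicates, $q$ of them of maximum arity $r\ge2$, its worst case on explainable logs with $\minp\le m$ is $(1+o(1))\,q\,m^r/\log m$.

The main question left open is the exact exponent. In particular, we do not know whether one binary predicate can force $k^{2-o(1)}$ parameters, or whether the exponent grows linearly with the arity.

\end{document}
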